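# Iterative Temporal Abstraction with a Nearly Optimal Number of Region Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative abstraction solves a Markov decision process (MDP) by repeatedly solving one region under guessed exit values and turning the resulting policy into an action of a smaller semi-Markov decision process (SMDP). Parr proved that this converges, without bounding the number of region solves. This paper determines the worst-case number for deterministic methods, up to logarithmic factors. With $k$ states connecting the regions and horizon $H$, a suitable choice of regions and guesses reaches accuracy $\epsilon$ in $O(k^{3/2}\log^5(2k)\log(2kH/\epsilon))$ solves, however large the regions are and however they are connected. Earlier bounds with logarithmic dependence on $H$ are quadratic in $k$ in the worst case. Every deterministic method needs $\Omega(k^{3/2}/\sqrt{\log k})$ solves, and the original rule for guessing can need exponentially many.

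## 1 Introduction

A large MDP can often be divided into regions that are easier to solve separately. A policy for one region then serves as a single abstract action in an SMDP whose only states are those connecting the regions (Forestier & Varaiya 1978; Hauskrecht et al. 1998).

The difficulty is that the right policy for a region depends on the values of its exits, and these depend on the other regions. Iterative methods guess the values, solve a region, and revise the guess (Dean & Lin 1995). Theorem 5 of Parr (1998a) shows that a general algorithm of this kind reaches the global optimum, provided no region with a suboptimal policy is neglected forever. It does not say how many regions must be solved along the way.

Several bounds on this number follow from other work. Suppose there are $k$ connecting states, and write $\Lambda=\log(2kH/\epsilon)$.

- Sweeping over the regions, as in value iteration, takes $O(kH\Lambda)$ solves.
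- Covering the possible exit values with a grid takes a number of solves exponential in the number of exits (Hauskrecht et al. 1998; Parr 1998b).
- Cutting-plane methods need $O(k\Lambda)$ guesses (Vaidya 1996; Jiang et al. 2020). Checking a guess may require solving every region, for a total of $O(k^2\Lambda)$.
- Methods for decomposable convex programs (Dong et al. 2022; Ghadiri et al. 2024) are nearly linear in the sum, over regions, of the number of connecting states each region touches. This sum can also be of order $k^2$.

This paper reduces the exponent from $2$ to $3/2$ and shows that no deterministic method can reduce it further. The quadratic cost comes from searching for a region that refutes the current guess. We show that the guesses can be chosen so that, seen from a typical state, they lie close to a space of dimension about $\sqrt k$. A learning procedure can then predict where a refutation will be found, with about $\sqrt k$ mistakes per state.

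The next two sections review MDPs and the reduced SMDP. Section 4 proves the structural fact behind the result. Section 5 presents the algorithm and the main theorem, and Section 6 gives the lower bounds. A discussion concludes the paper.

## 2 Markov Decision Processes

We consider a finite MDP with rewards in $[-1,1]$, discount factor $\beta\in(0,1)$ and horizon $H=1/(1-\beta)$ (see Puterman 1994). Its optimal value function is $V^*$. A policy is *$\epsilon$-optimal* if its value is at least $V^*-\epsilon$ at every state.

The states are partitioned into *regions*. An *exit* of a region is a state outside it that can be reached from it in one step. The *boundary* $B$ is the set of all exits, and $k=|B|\ge1$. If the regions are rooms, then $B$ is the set of doorways. We allow any room to lead to any other.

To *solve* a region is to fix a guessed value at each exit and compute a deterministic policy that is optimal at every state of the region under these values. A solve returns this policy and its model, defined below. We count solves. All other computation is performed in exact real arithmetic and uses only the returned models.

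## 3 The Reduced Semi-Markov Process

A deterministic region policy, started at $s\in B$ and run until it leaves the region of $s$, is an *abstract action* $a$ at $s=s(a)$. Its model consists of the expected discounted reward $r_a$ and the discounted exit probabilities $P_a(j)$ for $j\in B$ (Parr 1998a, Theorem 2).

We assign the missing probability to a fictitious state $0$, so that $P_a(0)\ge 1/H$. Vectors on $B$ are extended by zero at this state. The unit vectors are $e_j$, with $e_0=0$. Put
$$n_a=e_{s(a)}-\sum_jP_a(j)e_j,\qquad g_a(V)=n_a\cdot V-r_a .$$
We call $g_a(V)$ the *slack* of $a$.

A *cache* $\Pi$ is a set of abstract actions containing at least one at each boundary state. It defines a reduced SMDP whose optimal value $\hat V$ satisfies $\hat V\le V^*$. This value is the least vector with nonnegative slack on $\Pi$. At $V^*$ every abstract action has nonnegative slack, and the actions $a^*_s$ induced by a fixed optimal policy have slack zero.

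Until the end of Section 5, rewards are multiplied by $1-\beta$. Then $|r_a|\le P_a(0)$, and the required accuracy becomes $\epsilon/H$.

A *flow with supply* $\sigma>0$ is a nonnegative weighting $\mu$ of abstract actions with $\sum_a\mu_an_a=\sigma\mathbf 1$. Write $J(V)=\sum_{s\in B}V_s$, $J^*=J(V^*)$ and $J_\mu=\sum_a\mu_ar_a/\sigma$. Then
$$\sum_a\mu_ag_a(V)=\sigma\,(J(V)-J_\mu).\tag{1}$$
Since $\sum_a\mu_aP_a(0)=\sigma k$, every flow on $\Pi$ satisfies
$$-k\le J_\mu\le J(\hat V)\le J^*\le k.$$
A choice of one action per state has a unique flow with supply $1$, given by its discounted visit counts. For the actions $a_s^*$ we denote these counts by $\mu^*_s$. They sum to at most $kH$, and $J_{\mu^*}=J^*$.

## 4 From flows to distances

For a positive definite $k\times k$ matrix $X$, define
$$R_X(s,j)=(e_s-e_j)^\top X(e_s-e_j),\qquad b_a(X)=\sum_{j\in B\cup\{0\}}P_a(j)R_X(s(a),j).$$
The number $b_a(X)$ will serve as an exploration bonus. A flow $\mu$ defines the matrices
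$$\mathcal L=\sum_a\mu_ae_{s(a)}n_a^\top,\qquad L(\mu)=\sum_{a}\mu_a\sum_{j\in B\cup\{0\}}P_a(j)(e_{s(a)}-e_j)(e_{s(a)}-e_j)^\top .$$
The first has nonpositive off-diagonal entries and column sums $\sigma$. The second satisfies $L(\mu)\succeq(\sigma/H)I$ and $\langle X,L(\mu)\rangle=\sum_a\mu_ab_a(X)$.

Write $R=R_{L(\mu)^{-1}}$. This is the effective resistance when the flows are regarded as conductances. For $d\in\mathbb R^B$, let
$$(\Delta_sd)_j=\frac{d_j-d_s}{R(s,j)},\qquad j\in (B\cup\{0\})\setminus\{s\}.$$
We write $|z|$ for the sum of the entries of a nonnegative vector $z$.

**Theorem 1** *Fix a flow $\mu$ and a state $s\in B$.*

*(a) For all $d$, $\|\Delta_sd\|_\infty\le2\|\mathcal Ld\|_1$.*

*(b) For all positive weight vectors $z,p$ and every integer $m\ge1$, there is a subspace $S$ of dimension at most $2m+1$ such that, for all $d$,*
$$\min_{y\in S}\sum_jz_j\big((\Delta_sd)_j-y_j\big)^2\le\frac{4|z||p|}{m^2}\sum_{i\in B}\frac{(\mathcal Ld)_i^2}{p_i}.$$

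**Proof** Let $f$ be convex with $f(0)=f'(0)=0$ and with $f'$ 1-Lipschitz. Then
$$f(y)-f(x)-f'(x)(y-x)\ge\tfrac12(f'(y)-f'(x))^2.$$
Apply this with $x=d_{s(a)}$ and $y=d_j$, and sum with weights $\mu_aP_a(j)$. Writing $\tilde d=f'(d)$, the left side sums to $\tilde d^\top\mathcal Ld-\sigma\sum_if(d_i)$. Since $f\ge0$, Cauchy–Schwarz gives, for each $j\ne s$,
$$\frac{(\tilde d_j-\tilde d_s)^2}{R(s,j)}\le\tilde d^\top L(\mu)\tilde d\le2\,\tilde d^\top\mathcal Ld.\tag{2}$$

For (a), let $f''$ be the indicator of the interval between $d_s$ and $d_j$. Then $\|\tilde d\|_\infty\le|d_j-d_s|=|\tilde d_j-\tilde d_s|$, and (2) gives the claim.

For (b), the case $k=1$ is trivial. Otherwise draw $m$ *landmarks* independently from $B\setminus\{s\}$, with probabilities proportional to $z$. Let $F$ be $B$ with the landmarks and $s$ removed. The matrix $\mathcal L_{FF}$ is strictly diagonally dominant by columns, so it has an inverse $G$.

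Consider the Markov chain that moves from $i$ to $i'\neq i$ with probability $-\mathcal L_{i'i}/\mathcal L_{ii}$, and otherwise stops. Let $q_i(j)$ be its probability of reaching $j$ from $i$ while staying in $F$. Row $j$ of $G$, extended by zero, is harmonic for this chain on $F\setminus\{j\}$. Hence $G_{ji}=G_{jj}\,q_i(j)$.

Apply (2) to this row with $f(x)=x^2/2$. The result is $G_{jj}^2/R(s,j)\le2G_{jj}$, so
$$0\le G_{ji}/R(s,j)\le2q_i(j).$$

Among $m+1$ independent draws, at most one is visited strictly before all the others. By symmetry, the expectation of $\sum_{j\in F}z_jq_i(j)$ is at most $|z|/(m+1)$. Since $q_i(j)^2\le q_i(j)$, we can fix the landmarks so that the matrix
$$W_{ji}=\sqrt{z_j}\,\frac{G_{ji}}{R(s,j)}\sqrt{p_i}$$
has squared Frobenius norm at most $4|z||p|/m$. After its first $m$ singular directions are removed, its squared operator norm is at most $4|z||p|/m^2$.

Write $d=d'+d''$, where $d''$ equals $G(\mathcal Ld)_F$ on $F$ and vanishes elsewhere. Then $d'$ lies in the space $\{d':(\mathcal Ld')_F=0\}$, which has dimension at most $m+1$. Also, $\mathrm{diag}(z)^{1/2}\Delta_sd''$ is $W$ applied to the vector $((\mathcal Ld)_i/\sqrt{p_i})_{i\in F}$. Take $S$ to be spanned by the vectors $\Delta_sd'$ and by the first $m$ left singular vectors of $W$, the latter multiplied by $\mathrm{diag}(z)^{-1/2}$. ■

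Comparing a conserved directed flow with its undirected version is a known technique, used for example by Cohen et al. (2016) to solve linear systems. Here it is used to limit how much must be learned about each state.

## 5 Generating abstract actions

The algorithm has two parts. One proposes values and bonuses, and the other predicts which region will refute them. Both use the following tools.

### 5.1 Two tools

Let $h_1,\dots,h_N$ be affine functions on $\mathbb R^n$ with nonzero gradients $x_i$. Let $D$ be a positive diagonal matrix, or let $D=0$ and assume that the $x_i$ span $\mathbb R^n$. Where all $h_i$ are positive, define the *barrier*
$$\varphi(u)=\max_{w\ge0}\Big\{\ln\det\Big(D+\sum_iw_ix_ix_i^\top\Big)-\ln\det D-\sum_iw_ih_i(u)^2\Big\}.\tag{3}$$
The term $\ln\det D$ is omitted when $D=0$, and $\varphi=+\infty$ outside the stated domain. Adding a function $h_i$, or decreasing a positive $D$, can only increase $\varphi$.

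This is a form of the inscribed-ellipsoid and volumetric barriers (Tarasov, Khachiyan, & Erlikh 1988; Vaidya 1996). Regularizing such a barrier follows Lee, Sidford, and Wong (2015).

**Lemma 2** *(a) The barrier is convex. Each subgradient at $u$ has the form $-\sum_i\lambda_ix_i$ with $\lambda\ge0$ and $\sum_i\lambda_ih_i(u)\le2n$.*

*(b) Obtain $\varphi'$ by adding a function $h_0$ and replacing $D$ by a diagonal $D'$ with $0\preceq D'\preceq D$, positive if $D$ is. Let $\xi$ be a subgradient of $\varphi$ at $u$. If $u'=u+v$ is in the domain of $\varphi'$ and $h_0(u)\le h_0(u')/2$, then*
$$\varphi'(u')-\varphi(u)-\xi\cdot v+\tfrac1{11}v^\top D'v\ge\tfrac1{64}.$$

**Proof** By Cauchy–Binet, the determinant is a polynomial in $w$ with nonnegative coefficients. Its logarithm is therefore convex and nondecreasing in the variables $\ln w_i$. Substituting $w_i=\tau_i/h_i(u)^2$ makes the expression in (3) convex in $u$ and concave in $\tau$.

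At a maximizer, $\tau_i=w_ix_i^\top K^{-1}x_i$, where $K=D+\sum_i w_ix_ix_i^\top$. Thus $\sum_i\tau_i\le n$, and the gradient in $u$ is $-2\sum_i\tau_ix_i/h_i(u)$. The maximizers $\tau$ form a compact convex set, so by Danskin's theorem these gradients are exactly the subgradients. This proves (a).

For (b), take the $\tau$ and $w$ that give $\xi$. Put
$$y_i=\frac{h_i(u')}{h_i(u)},\qquad c_i=\frac1{\max(y_i,1/2)^2},\qquad K'=D'+\sum_ic_iw_ix_ix_i^\top .$$
Evaluate the expression for $\varphi'(u')$ with weights $c_iw_i$, and weight zero on $h_0$. By monotonicity in $D$ and convexity in $\ln w$, it exceeds $\varphi(u)+\xi\cdot v$ by at least
$$\sum_i\tau_i\big(\ln c_i-c_iy_i^2+2y_i-1\big)\ \ge\ \tfrac1{11}\sum_i\tau_ic_i(y_i-1)^2=\tfrac1{11}v^\top(K'-D')v .$$
To check the inequality, note that for $y_i\ge1/2$ the bracket equals $2(y_i-1-\ln y_i)\ge c_i(y_i-1)^2/4$. For $y_i<1/2$ it is at least $\ln4-1>4/11$.

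Let $E=v^\top K'v$. The hypothesis gives $0<h_0(u')\le2x_0\cdot v$, so $h_0(u')^2\le4E\,x_0^\top K'^{-1}x_0$. Giving $h_0$ the weight $1/(x_0^\top K'^{-1}x_0)$ therefore adds at least $\ln2-4E$. The quantity in (b) is at least
$$E/11+\max(0,\ln2-4E)\ge(\ln2)/44>1/64.\qquad■$$

For positive vectors, let
$$\chi(z,z')=\sum_j\frac{(z_j-z'_j)^2}{\max(z_j,z'_j)}.$$
The function $\sum_jz_j\ln z_j$ lies above its tangent at $z$ by at least $\chi(z,z')/2$ at the point $z'$. The next lemma uses the dyadic argument of the Rademacher–Menshov inequality.

**Lemma 3** *If positive vectors $z^1,\dots,z^T$ satisfy $\chi(z^t,z^{t'})\le C_{t'}-C_t$ for all $t<t'$, then*
$$\sum_j\max_tz_j^t\le2|z^1|+2(1+\log_2T)^2(C_T-C_1).$$

**Proof** We have $\|\sqrt z-\sqrt{z'}\|_2^2\le\chi(z,z')$. Each interval $[1,t]$ splits into dyadic intervals, with at most one of each of at most $q=1+\log_2T$ lengths. Hence $\max_t(\sqrt{z_j^t}-\sqrt{z^1_j})^2$ is at most $q$ times the sum of the squared increments of $\sqrt{z_j}$ over all dyadic intervals in $[1,T]$. Summed over $j$, the intervals of any one length contribute at most $C_T-C_1$. Finish with $(x+y)^2\le2x^2+2y^2$. ■

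### 5.2 Choosing the guess

The algorithm keeps a cache $\Pi$, a power of two $\theta$, and a flow $\mu$ on $\Pi$ with supply $\sigma=\max(1,\theta)$. It maintains the invariant
$$\sigma(J^*-J_\mu)\le14k,\qquad\theta\,\langle L(\mu)^{-1},L(\mu^*)\rangle\le56k.\tag{4}$$
The first inequality says that the cache is nearly optimal. The second says that the optimal policy does not travel too far in the distance $R$.

Initially, $\mu$ is the flow of an arbitrary initial policy and $\theta$ is the largest power of two at most $H^{-2}$. Then (4) holds, because $L(\mu)\succeq I/H$ and $\operatorname{tr}L(\mu^*)\le2kH$.

The task is to double $\theta$ while preserving (4). Put
$$\sigma'=\max(1,2\theta),\qquad\ell=\ln(1+112k^2),\qquad\rho_s(V)=\sum_{a:\,s(a)=s}\mu_ag_a(V).$$
Note that $\rho(V)-\rho(V')=\mathcal L(V-V')$. Define a concave function $\omega$ by
$$\omega(0)=0,\qquad\omega'(x)=\frac12-\frac{\min(\ln(1+x),\ell)}{4\ell}\in\Big[\frac14,\frac12\Big].$$
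Let $\varphi_\Pi$ be the barrier for the functions $g_a$, $a\in\Pi$, with $D=0$. The *guessing program* minimizes
$$\sigma'(J(V)-J_\mu)+\tfrac12\varphi_\Pi(V)-\ln\det X+\langle X,L(\mu)\rangle-\sum_s\omega(\rho_s(V))\tag{5}$$
over $V$ and $X\succ0$, subject to $4b_a(X)\le g_a(V)$ for all $a\in\Pi$.

This program is convex and strictly feasible. Its minimum $\Psi$ is attained. Indeed, feasible points have $V\ge\hat V$, the first and last terms sum to at least $|\rho(V)|/2$, and $\varphi_\Pi$ can decrease only logarithmically as $V$ grows. The terms in $X$ diverge if $X$ becomes singular or unbounded.

**Lemma 4** *Assume (4), and let $(V,X)$ be a minimizer.*

*(a) $X\preceq L(\mu)^{-1}$ and $|\rho(V)|\le20k$.*

*(b) The multipliers give a flow $\mu'$ on $\Pi$, with supply $\sigma'$, such that $L(\mu')\succeq X^{-1}/4$ and $\sigma'(J(V)-J_{\mu'})\le12k$.*

*(c) Enlarge $\Pi$, obtaining a minimizer $(V',X')$ and minimum $\Psi'$. Then*
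$$\chi(\mathbf 1+\rho(V),\mathbf 1+\rho(V'))\le8\ell(\Psi'-\Psi).$$
*If some added action has $g_a(V)<b_a(X)$, then $\Psi'-\Psi\ge1/128$.*

**Proof** Let $\nu\ge0$ be the multipliers of the constraints. Let $-\sum_a\lambda_an_a$ be the subgradient of $\varphi_\Pi/2$ in the optimality conditions. These conditions say that
$$X^{-1}=L(\mu)+4L(\nu),$$
and that
$$\mu'_a=\lambda_a+\nu_a+\omega'(\rho_{s(a)}(V))\,\mu_a$$
is a flow with supply $\sigma'$. Both matrix inequalities follow.

Lemma 2(a) gives $\sum_a\lambda_ag_a(V)\le k$. Complementary slackness gives $\sum_a\nu_ag_a(V)=4\langle X,L(\nu)\rangle\le k$. By (1) and $J_{\mu'}\le J^*$,
$$\sigma'(J(V)-J_{\mu'})\le2k+\tfrac12|\rho(V)|,$$
$$|\rho(V)|\le\frac{\sigma}{\sigma'}\big(2k+\tfrac12|\rho(V)|\big)+\sigma(J^*-J_\mu).$$
If $\sigma'=2\sigma$, then (4) gives $|\rho(V)|\le20k$. Otherwise $\sigma'=\sigma=1$, and $J^*-J_\mu\le2k$ gives $|\rho(V)|\le8k$. This proves (a) and (b).

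For (c), note that $(V',X')$ is feasible for the old program. First-order optimality shows that $\Psi'-\Psi$ is at least the sum of three nonnegative quantities:

1. half the excess of the new barrier at $V'$ over the tangent to the old barrier at $V$;
2. $\sum_i(\gamma_i-1-\ln\gamma_i)$, where the $\gamma_i$ are the eigenvalues of $X^{-1/2}X'X^{-1/2}$;
3. the excess of $-\sum_s\omega(\rho_s)$ over its tangent.

On $[0,20k]$ we have $-\omega''(x)=1/(4\ell(1+x))$. The third quantity therefore gives the bound on $\chi$.

Now suppose $g_a(V)<b_a(X)$. If $b_a(X')\le b_a(X)/2$, then some $\gamma_i\le1/2$, and the second quantity is at least $\ln2-1/2$. Otherwise $g_a(V')\ge4b_a(X')>2g_a(V)$, and Lemma 2(b) makes the first quantity at least $1/128$. ■

To *test* a state $s$ against $(V,X)$, solve its region with the exit values
$$V_j+R_X(s,j)-R_X(s,0).$$
Under this guess, the value of an action $a$ at $s$ differs from $b_a(X)-g_a(V)$ by a constant. The solve therefore returns an action maximizing this quantity. The test *succeeds* if the maximum is positive, and *fails* otherwise.

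By Lemma 4(c), each success makes constant progress. It remains to control the failures.

### 5.3 Choosing the region

The algorithm runs in *stages*, during which $\mu$ and $\theta$ are fixed. Let $(V^1,X^1),(V^2,X^2),\dots$ be the successive solutions of the guessing program in a stage, with flows $\mu^t$ from Lemma 4(b). A stage is *abandoned*, and a new one begun, as soon as $\Psi$ exceeds its value at the start of the stage by more than $k$. A stage therefore uses at most $128k+1$ guesses.

For each $s$, form a feature vector $x_s^t$ with $k+2$ coordinates:
$$x^t_{sj}=\big(\Delta_s(V^t-V^1)\big)_j+\frac{R_{X^t}(s,j)}{R(s,j)}\quad(j\neq s),\qquad x^t_{s\pm}=\pm68k .$$
By Theorem 1(a) and Lemma 4(a), every coordinate has magnitude at most $81k$.

The optimal policy is a linear predictor over these features. Set
$$u^*_{sj}=\theta\mu_s^*P_{a_s^*}(j)R(s,j).$$
By (4), these numbers sum to at most $56k$. Let $u^*_{s+}$ and $u^*_{s-}$ be the positive and negative parts of $-\theta\mu_s^*g_{a_s^*}(V^1)/(68k)$.

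Since $\|\mathcal L(V^1-V^*)\|_1\le20k+14k$ and $g_{a_s^*}(V^*)=0$, Theorem 1(a) gives $u^*_{s+}+u^*_{s-}\le\sum_ju^*_{sj}$. Thus $u^*$ lies in
$$\mathcal C=\{u\in\mathbb R^{k(k+2)}:u\ge0,\ |u|\le112k\}.$$
Direct substitution and (1) give
$$u_s^*\cdot x_s^t=\theta\mu_s^*\big(b_{a_s^*}(X^t)-g_{a_s^*}(V^t)\big),\tag{6}$$
$$\sum_su_s^*\cdot x^t_s=\theta\big(\langle X^t,L(\mu^*)\rangle+J^*-J(V^t)\big).\tag{7}$$

When the test of $s$ against $(V^t,X^t)$ fails, we *record* the affine function $h(u)=1-u_s\cdot x_s^t$. By (6), every recorded function has $h(u^*)\ge1$.

Let $M=c\sqrt k\,\ell^4$, where $c\geq1$ is a sufficiently large absolute constant. Write $z=u+\mathbf 1/k$. The stage maintains a positive vector $\bar z$, which is an upper envelope for the values of $z$ that it uses. Let $\varphi$ be the barrier for the recorded functions with $D=M\operatorname{diag}(\bar z)^{-1}$. Define
$$\Phi(u)=\varphi(u)+M\sum_iz_i\ln(kz_i),$$
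where $i$ ranges over all coordinates. On $\mathcal C$, the first term is nonnegative and the second lies in $[0,115Mk\ell]$.

A stage starts with $t=1$, no recorded functions and $\bar z=\mathbf 1/k$. It then repeats the following steps.

1. Minimize $\Phi$ over $u\in\mathcal C$, subject to $\sum_su_s\cdot x_s^{t'}\ge k$ for every $t'\le t$.
2. If this is infeasible, or the minimum exceeds $116Mk\ell$, the stage is *complete*.
3. If $z_i>\bar z_i$ for some coordinates, set $\bar z_i=2z_i$ on those coordinates and return to step 1.
4. Choose any $s$ with $u_s\cdot x_s^t\ge1$, and test it against $(V^t,X^t)$.
5. After a failure, record its function. After a success, add the returned action to $\Pi$, increase $t$ and solve the guessing program again, abandoning the stage if required.

The constraint in step 1 ensures that a state can be chosen in step 4.

**Lemma 5** *A stage makes $O(Mk\ell)$ tests, and $|\bar z|=O(k\ell^3)$ throughout. The implied constants do not depend on $c$.*

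**Proof** During a stage, $\Phi$ only increases and its feasible set only shrinks. By first-order optimality, the minimum rises by at least $M\chi(z,z')/2$ between any two minimizers.

Consider a failed test at $u$, and let $u'=u+v$ be the point used for the next test. The recorded function is nonpositive at $u$ and positive at $u'$. By step 3, both $z$ and $z'$ lie below the current envelope, so $M\chi(z,z')\ge v^\top D'v$. Adding the entropy term's excess over its tangent to Lemma 2(b) shows that the minimum rises by at least $1/64$. There are therefore $O(Mk\ell)$ failures. There are $O(k)$ successes.

Each pair $(t,s)$ can fail only once, and each coordinate of $\bar z$ can double only $O(\ell)$ times. Hence step 1 runs $O(k^2\ell)$ times. Apply Lemma 3 to the minimizers that pass step 2, taking $C_t$ to be $2/M$ times the minimum. Their coordinatewise maximum has sum $O(k\ell^3)$, and $\bar z$ is at most twice this maximum. ■

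The next lemma shows that the optimal policy is never ruled out. This is where the factor $\sqrt k$ arises.

**Lemma 6** *If (4) holds, then $\Phi(u^*)\le116Mk\ell$ throughout the stage.*

**Proof** Consider the guesses used so far, and put $p_i=\max_t(1+\rho_i(V^t))$. Lemmas 3 and 4 give $|p|=O(k\ell^3)$.

Fix $s$, and put $Z=|\bar z_s|\ge1$ and $m=\lceil Z\sqrt k\rceil$. We claim that the vectors
$$y^t=\operatorname{diag}(\bar z_s/M)^{1/2}x_s^t$$
lie within squared distance $1/2$ of one subspace of dimension at most $3m+1$. If $Z>\sqrt k$, the whole space will do. Assume therefore that $Z\le\sqrt k$.

Divide the range of $\Psi$ in the stage into $m$ intervals of length $k/m$. Choose one representative guess from each occupied interval. If $t'$ represents $t$ and $d=V^t-V^{t'}$, then Lemma 4(c) gives
$$\sum_i(\mathcal Ld)_i^2/p_i\le8\ell k/m .$$
The difference $x^t_s-x^{t'}_s$ vanishes in the coordinates $\pm$. In the other coordinates it equals $\Delta_sd$ plus a vector with entries in $[-1,1]$, by Lemma 4(a).

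Apply Theorem 1(b) with weights $\bar z_s$ and $p$. Adjoin the feature vectors of the representatives to the resulting subspace, and rescale it as in the definition of $y^t$. The squared distance of each $y^t$ from this subspace is
$$\frac1M\,O\!\left(\frac{Zk\ell^3}{m^2}\cdot\frac{\ell k}{m}+Z\right)=O\!\left(\frac{\sqrt k\,\ell^4}{M}\right).$$
This proves the claim when $c$ is large enough.

The determinant in $\varphi$ splits into one block for each state. Consider the block of $s$, with weights $w_t$ of total $w$. For a positive definite matrix, the determinant is at most the product of the determinants of its restrictions to a subspace and its orthogonal complement (Fischer's inequality). Use the subspace just constructed, and bound $\ln\det(I+A)$ by $\operatorname{tr}A$ on the complement. Since recorded functions are at least $1$ at $u^*$, the block contributes at most
$$(3m+1)\ln\big(1+w\max_t\|y^t\|^2\big)+w/2-w .$$
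The norms and $m$ are polynomially bounded in $k$, so this is $O(m\ell)$ for every $w\ge0$.

Summing over states and using Lemma 5,
$$\varphi(u^*)=O(\sqrt k\,|\bar z|\,\ell)=O(k^{3/2}\ell^4).$$
For large enough $c$, this is at most $Mk\ell$. The entropy term adds at most $115Mk\ell$. ■

### 5.4 The number of solves

A complete stage ends with an update of the flow. The set
$$\mathcal U=\{u\in\mathcal C:\Phi(u)\le116Mk\ell\}$$
is compact and convex, and each of its points has $\min_t\sum_su_s\cdot x_s^t<k$. By the minimax theorem, there are weights $\alpha_t\ge0$, summing to one, such that
$$\sum_t\alpha_t\sum_su_s\cdot x_s^t\le k\qquad\text{for all }u\in\mathcal U.\tag{8}$$
These weights depend only on known data. The algorithm replaces $\mu$ by $\bar\mu=\sum_t\alpha_t\mu^t$ and doubles $\theta$. It stops when $\theta\ge14kH/\epsilon$.

**Theorem 7 (Main theorem)** *For every MDP, every partition with $k$ boundary states, every initial policy and every $\epsilon\in(0,1]$, this deterministic algorithm stops after*
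$$O\big(k^{3/2}\log^5(2k)\,\log(2kH/\epsilon)\big)$$
*region solves. In the original reward units, its reduced SMDP satisfies $\hat V\ge V^*-\epsilon$ on $B$. One further solve of each region gives a stationary policy that is $\epsilon$-optimal at every state.*

**Proof** *The invariant.* Abandoning a stage changes neither $\mu$ nor $\theta$. For a complete stage, put $\bar X=\sum_t\alpha_tX^t$. Lemma 6 gives $u^*\in\mathcal U$. Combining (7), (8) and Lemma 4(b),
$$\langle\bar X,L(\mu^*)\rangle+(J^*-J_{\bar\mu})\le\frac k\theta+\frac{12k}{\sigma'}\le\frac{7k}\theta .$$
Both terms on the left are nonnegative. Convexity of matrix inversion gives
$$L(\bar\mu)\succeq\tfrac14\sum_t\alpha_t(X^t)^{-1}\succeq\tfrac14\bar X^{-1}.$$
This proves the second part of (4) for $(\bar\mu,2\theta)$. The first part follows from the displayed bound when $\sigma'=2\theta$, and is automatic when $\sigma'=1$.

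*The number of stages.* There are $O(\Lambda)$ complete stages, since each doubles $\theta$. To count abandoned stages, we follow $\Psi$ through the whole run.

Initially $\Psi\ge-O(k\Lambda)$. To see this, use the weights $w_a=g_a(V)^{-2}$ in (3) on the initial policy. Its slacks at the minimizer are at most $20k$, and its transition matrix $P$ satisfies $|\det(I-P)|\ge H^{-k}$. Also $X\preceq HI$, and the remaining terms of (5) have a nonnegative sum.

At all times $\Psi\le O(k\Lambda)$. Put $\eta=1/(\sigma H)$, and evaluate (5) at $V=V^*+\mathbf 1/\sigma$ and $X=\eta I/8$. Every slack is at least $\eta$, so this point is feasible. It has $|\rho(V)|\le15k$. Bounding the determinant by the trace gives $\varphi_\Pi(V)\le k\ln(2/\eta^2)$. Finally, feasibility gives $\langle X,L(\mu)\rangle\le|\rho(V)|/4$.

An update of $(\mu,\theta)$ lowers $\Psi$ by at most $77k$. Indeed, let $(V,X)$ minimize the new program. Its value is at least $\frac12\varphi_\Pi(V)-\ln\det X$. The same point is feasible for the old program, where
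$$|\rho(V)|=\sigma(J(V)-J_{\bar\mu})+\sigma(J_{\bar\mu}-J_\mu)\le20k+14k.$$
Its old objective value is therefore at most $\frac12\varphi_\Pi(V)-\ln\det X+(2+\frac14)34k$.

Between updates $\Psi$ never decreases, and each abandoned stage raises it by more than $k$. There are thus $O(\Lambda)$ stages in all. By Lemma 5, each uses $O(k^{3/2}\ell^5)$ solves.

*The policy.* At termination, (4) gives $J^*-J(\hat V)\le\epsilon/H$. Since $\hat V\le V^*$, the same bound holds in each coordinate.

Solve every region with the guess $\hat V$, and join the resulting policies into $\pi$. At each boundary state, $\pi$ does at least as well against $\hat V$ as any cached action. Iterating this inequality gives $V^\pi\ge\hat V$ on $B$. At an arbitrary state, $V^\pi$ is consequently at least the optimal value of its region with exit values $\hat V$. That value is at least $V^*-\epsilon/H$. Undoing the scaling completes the proof. ■

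There are finitely many deterministic policies, so $\pi$ is exactly optimal once $\epsilon$ is small enough. Theorem 7 thus includes the conclusion of Parr's convergence theorem.

Several ideas in the algorithm have earlier sources. Using information from both sides of a convex program to decide which component to query is due to Dong et al. (2022). The log-determinant criterion for the bonus comes from optimal design (Kiefer & Wolfowitz 1960). The region predictor draws on the entropy-based and second-order mistake bounds of Littlestone (1988) and Cesa-Bianchi, Conconi, and Gentile (2005).

## 6 Limits of iterative methods

### 6.1 Arbitrary guesses

The exponent in Theorem 7 cannot be reduced. In the following theorem, a method learns about a region's actions only through solves, and a solve may return any optimal policy.

**Theorem 8** *Let $k$ be sufficiently large and $H\ge\sqrt k$. Every deterministic method needs $\Omega(k^{3/2}/\sqrt{\log k})$ solves, on some MDP with $k$ boundary states and horizon $H$, to obtain $\hat V>V^*-1/8$ on $B$.*

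**Proof** Use $n=k-1$ ordinary states and one absorbing state with reward zero, each forming its own region. Put
$$q=\lceil2\log_2n\rceil,\qquad h=\Big\lfloor\sqrt{n/(18q)}\Big\rfloor,\qquad K=8hq,\qquad\gamma=1-1/h .$$
Then $h(K+1)\le n/2$ and $\gamma\le\beta$. A *move to $Y$* goes to a uniformly random member of $Y$ with probability $\gamma/\beta$, and otherwise to the absorbing state.

Every ordinary state can stop, meaning go to the absorbing state, with reward $0$. These actions form the initial cache. Every ordinary state also has a move to all the other ordinary states with reward $-1$, which serves only to fix the exits. One state $p_0$ can also stop with reward $1$.

An adversary declares further actions, all with reward zero, while building a path $p_0,p_1,\dots$. Suppose the path currently ends at $p_i$, and the method solves an ordinary state $s$ with guess $x$. Let $Y$ consist of the $K$ ordinary states with largest $x$, excluding $s$ and the path. The adversary declares a move from $s$ to $Y$, and *marks* $(s,j)$ for each $j\in Y\cup\{p_i\}$. It then returns a best declared action at $s$.

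After every $\lfloor n/8\rfloor$ solves, the adversary chooses $p_{i+1}$ and declares a move from it to $\{p_i\}$. It does this $h$ times. A *candidate* for $p_{i+1}$ is a state $s$ off the path such that $(s,p_i)$ is unmarked and at most $n/4$ marked pairs end at $s$.

The three conditions exclude at most $n/8$, $3n/8$ and $h(K+1)/2\le n/4$ states, respectively. At least $n/4$ candidates remain. The adversary chooses the one minimizing
$$\sum_Y2^{|Y\cap\text{path}|},$$
where the sum is over the sets declared in response to solves. A random candidate would multiply this sum by at most $1+4K/n$ in expectation, and each solve adds $1$ to it. The final sum is at most $(hn/8)e^{4Kh/n}\le n^2$. Hence each such $Y$ contains at most $q$ path states.

All answers are correct in the final MDP. A set declared later at $s$ was eligible at each earlier solve of $s$, so it was no better than the set then chosen. If a path move from $s$ to $p_i$ is declared later, then $(s,p_i)$ was unmarked. At each earlier solve of $s$, the state $p_i$ was therefore off the path and outside the chosen $Y$. This move was no better either.

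All optimal values lie in $[0,1]$. Let $v$ be the largest optimal action value of a move declared in response to a solve. States off the path have value at most $v$, so $v\le\gamma(q/K+v)$. This gives $v\le hq/K=1/8$.

The last path move is declared after $h\lfloor n/8\rfloor$ solves and has never been returned. At that time $\hat V(p_h)\le1/8$, whereas $V^*(p_h)\ge\gamma^h\ge1/4$. ■

### 6.2 Guessing with the current values

Parr's algorithm always uses $\hat V$ as its guess. Some change to this rule is necessary for a bound like Theorem 7. The example below distracts a state with small improvements, a device familiar from lower bounds for policy iteration (Friedmann 2009; Fearnley 2010). Here it must also defeat a cache that retains every earlier action.

**Theorem 9** *For every $n$ there is an MDP with two regions, $k=2n$ and $H=2^{O(n)}$, and an accuracy $\epsilon=2^{-O(n)}$, for which guessing with $\hat V$ requires at least $2^n-1$ solves. This holds for every region selection strategy and every way of breaking ties.*

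**Proof** We first build an SMDP on $n$ states. Write $\kappa_a=P_a(0)$, and call $A_a=-g_a$ the *advantage* of $a$. Each state has a *stop* action with $r=0$ and $\kappa=1$, and these form the initial cache. A *pass* adds an action of largest advantage at each state and recomputes $\hat V$.

With $U=11^n$, we maintain the following properties by induction.

- The passes produce a fixed sequence $0=V^0\le\dots\le V^N=V^*\le U\mathbf 1$, with $N\ge2^n-1$ and $J(V^{t+1})\ge J(V^t)+1$.
- All actions satisfy $|r_a|\le U$ and $A_a(V^t)\le\kappa_aU$.
- Actions other than stop satisfy $U^{-3}\le\kappa_a\le3/4$.

For $n=1$, add an action with reward $1/2$ and return probability $1/2$.

For the induction, add a state whose value we denote by $y$. Give each old action $a$ a *twin* with advantage
$$A_a(V)+\kappa_a(y-U)/2.$$
The twin sends half of $\kappa_a$ to the new state. At the new state, for each $t<N$, add a *decoy* whose value is the tangent at $J(V^t)$ to
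$$f(J)=1+\frac J{4n}+\frac{J^2}{8n^2U},$$
where $J$ sums over the old states. Decoys have $\kappa\in[1/2,3/4]$. Finally add a *slow* action with value $(1-\eta)y+11\eta U$, where $\eta=1/(100n^2U^2)$.

During the first $N$ passes, $y<U$. Twins are then worse than their originals, so the old states repeat their sequence. In each of these passes, a fresh decoy has advantage at least $1/(8n^2U)>11\eta U$ and is preferred to the slow action. Pass $N+1$ selects the slow action and sets $y=11U$.

A twin now has advantage $A_a(V-5U\mathbf 1)$. At $V^N$, the twin of stop has advantage at least $4U$, while every other action has advantage at most $15U/4$. The next pass therefore sets the old values to $5U\mathbf 1$.

At each point $V^t+5U\mathbf 1$, all original actions have negative advantage. Decoys have value at most $7U/2<y$. The twins therefore repeat the entire sequence, for a total of $2N+2$ passes.

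The required bounds hold with $11U$ in place of $U$. Twins have advantage at most $10U$ times their own $\kappa$, decoys at most $U$, and the slow action at most $11\eta U$. Also $\eta\ge(11U)^{-3}$, and every pass raises the sum of the values by at least $1$.

To obtain an MDP, put the $n$ states and an absorbing state of reward zero in one region. The other region contains a copy of each of the $n$ states, whose only action returns to the original with reward zero. Let $\beta=1-U^{-3}/2$. Action $a$ earns $r_a/U$ and moves to the copy of $j$ with probability $P_a(j)/\beta^2$, otherwise being absorbed.

A solve of the first region is exactly one pass, and a solve of the second changes nothing. Before the last pass, some value is at least $1/(nU)$ below optimal. ■

The first region of this example has exponentially many actions. The bound of Theorem 7 does not depend on their number, and is polynomial in $n$ here.

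## 7 Discussion

This paper turns the convergence theorem for iterative abstraction into a nearly tight bound. For horizons of at least $\sqrt k$, the worst-case number of solves needed by a deterministic method is $k^{3/2}$, up to factors logarithmic in $k$, $H$ and $1/\epsilon$. The improvement over general cutting-plane methods comes from Theorem 1, which uses the fact that an abstract action is a probability distribution over exits.

The result has three limitations. It counts region solves, and we have not analyzed the running time or numerical precision of the convex programs between them. It is a worst-case bound in $k$, so the earlier bounds remain better when there are few regions or when each region has few exits. Finally, Theorem 8 concerns deterministic methods, and whether randomization lowers the exponent remains open.
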